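# Depolarisation noise is an optimal private defence for every rotation-invariant classification model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy turns noise into a guarantee against adversarial examples. It has been suggested that quantum noise does this better than classical noise, because its guarantee need not depend on the classifier. We determine the size of this advantage up to constant factors. Take any family of binary classification tasks on unit vectors in $\mathbb R^d$ that is closed under rotations, and let $\sigma$ be the largest Gaussian noise per coordinate that its tasks tolerate. We ask for one encoding of the data that is $\epsilon$-differentially private over a radius $r$, and from which every task can be solved even after a small random corruption. For $d^{-1/2}\ll\sigma\ll1$, the largest possible radius is $\Theta(\epsilon\sigma^2)$ among all quantum encodings and $\Theta(\epsilon\sigma/\sqrt d)$ among all classical ones. The quantum optimum is attained by depolarising an encoding built from anticommuting observables. It removes the dimension dependence for linear classifiers and halves the effective degree of polynomial classifiers. We also prove that the best classical black-box certificate of any kind has radius $\Theta(\sigma)$, so Gaussian smoothing is classically optimal for every such family.

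## I. Introduction

Noise destroys information, and a defender can put this to use. A classifier that sees its input only through enough noise cannot tell that input from a slightly perturbed copy, so the perturbation cannot overturn a confident prediction. Differential privacy makes this reasoning quantitative [1], and it led to the Gaussian smoothing defence [2].

Du, Hsieh, Liu, Tao and Liu [3] carried the idea over to quantum classifiers. They showed that depolarisation noise gives $\epsilon$-quantum differential privacy [4], and hence a robustness bound. Their bound does not refer to the classification model, while the bound for the classical Laplace mechanism does, for example through the degree of a polynomial kernel. They therefore proposed a quantum advantage for classical data that has nothing to do with speed. Their comparison is between two sufficient conditions, however, and it does not hold the accuracy fixed. Later work found the optimal certificate for given quantum states [5] and analysed the privacy of standard encodings [6]. Which quantum encoding is best, and does it beat every classical one?

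If the classifier is known in advance, there is no advantage. Measuring the quantum state gives a classical encoding with the same privacy and accuracy. Any advantage must come from one encoding serving many classifiers.

We solve this problem for all models that prefer no direction in data space. These include linear classifiers, dot-product kernel machines and neural networks with a fully connected first layer. The model enters the answer only through its tolerance $\sigma$ to Gaussian noise:

| Encoding and guarantee | Optimal radius | Attained by |
|---|---|---|
| quantum, $\epsilon$-private | $\Theta(\epsilon\sigma^2)$ | depolarisation noise |
| classical, $\epsilon$-private | $\Theta(\epsilon\sigma/\sqrt d)$ | spherical Laplace noise |
| classical, any black-box certificate | $\Theta(\sigma)$ | Gaussian noise |

The upper bounds cover nonlinear encodings of any size, followed by arbitrary measurements. The advantage proposed in [3] is thus real, and it equals $\Theta(\sigma\sqrt d)$. It is also limited: no $\epsilon$-private quantum encoding reaches the radius that Gaussian smoothing certifies without pure privacy.

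The closest quantum results concern local privacy for classical data. Nam, Park, Lee and Bae found an advantage in hypothesis testing [7]. Yoshida determined its optimal value at high privacy, a factor between $3/2$ and $2$ [8]. Alabi and Khabiboulline obtained a polynomial advantage for an interactive problem, against players who must preserve the prescribed messages [9]. Our privacy guarantee holds against every measurement. On the classical side, the limits on smoothing in [10–12] are expressed through the dimension, the norm and the size of the noise, and the optimality results in [13, 14] concern estimation error. Our bounds are tight for each classification model separately.

We first define encodings, certificates and privacy. We then find the quantum optimum and compare it with the two classical optima.

## II. Background

We write $S$ for the unit sphere in $\mathbb R^d$ and $G$ for a standard Gaussian vector. The Euclidean norm of a vector is $|\cdot|$, and the Hilbert–Schmidt norm of a tensor is $\|\cdot\|$. We fix a bias $\beta\in(0,1)$ and a corruption rate $\gamma\in(0,1/2]$. Constants, including those in $O$ and $\Theta$, depend only on $\beta$ and $\gamma$ unless stated otherwise. We put $j_0=\lceil\gamma d\rceil$ and assume $j_0\ge16$. Rotations are elements of $O(d)$.

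### A. Classification task

**Definition 1 (Task and model).** A *task* is a pair $X=(X_+,X_-)$ of nonempty subsets of $S$, where the points of $X_b$ have label $b=\pm1$. A *model* $\mathcal F$ is a nonempty set of tasks that is closed under rotations.

A *quantum encoding* assigns to each $x\in S$ a state $\rho_x$ on a Hilbert space of any finite dimension. A *classical encoding* assigns a probability density $p_x$ on a fixed measure space. A *decoder* is an observable, or a function, with $-1\le M\le1$. It predicts the label $b$ with probability $(1+b\langle M\rangle_x)/2$, where $\langle M\rangle_x$ is its expectation on the encoding of $x$. Encodings are measurable, and the decoder for a rotated task $gX$ is taken to be measurable in $g$.

**Definition 2 (Gaussian tolerance).** The tolerance $\sigma=\sigma(\mathcal F)$ is the supremum of those $s$ for which every task in $\mathcal F$ has a decoder $\varphi:\mathbb R^d\to[-1,1]$ with $b\,\mathbb E\varphi(x+sG)\ge\beta$ for all $b$ and all $x\in X_b$.

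### B. Adversarial examples

A defence against worst-case perturbations should at least survive random ones. We use the rotation-invariant version of scrambling a fraction $\gamma$ of the features. Draw a uniformly random subspace $J$ of dimension $j_0$ and a uniform unit vector $\omega\in J$. With $\Pi$ denoting orthogonal projection, set
$$\tilde x=\Pi_{J^\perp}x+|\Pi_Jx|\,\omega,\qquad \mathcal RF(x)=\mathbb EF(\tilde x).$$

**Definition 3 (Serving a model).** An encoding *serves* $\mathcal F$ if every task in $\mathcal F$ has a decoder $M$ with $b\,\mathbb E\langle M\rangle_{\tilde x}\ge\beta$ for all $b$ and all $x\in X_b$.

The rate $\gamma$ may be any small constant. Section V explains why some such requirement is needed.

**Definition 4 (Black-box certificate).** An encoding *certifies radius $r$* if, for every decoder $M$ and all $|x-x'|\le r$, the inequality $\langle M\rangle_x\ge\beta$ implies $\langle M\rangle_{x'}>0$.

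Every certificate that uses only the encoding and the observed class probability, as those in [2, 10] do, falls under this definition.

### C. Differential privacy

**Definition 5 (Privacy over a radius).** A quantum encoding is *$\epsilon$-private at radius $r$* if $\rho_x\le e^\epsilon\rho_{x'}$ whenever $|x-x'|\le r$. For a classical encoding we require $p_x\le e^\epsilon p_{x'}$.

This is $\epsilon$-differential privacy for every measurement at once. Each class probability changes by at most a factor $e^\epsilon$ within distance $r$. As in [1, 3], the encoding therefore certifies radius $r$ if $e^{2\epsilon}<(1+\beta)/(1-\beta)$.

Let $r_Q$ and $r_C$ be the suprema of the radii $r\le2$ at which a quantum, respectively classical, encoding serving $\mathcal F$ can be $\epsilon$-private. Let $r_B$ be the supremum of the radii $r\le2$ that a classical encoding serving $\mathcal F$ can certify. We always take $0<\epsilon\le1$.

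## III. The optimal robustness obtainable by adding quantum noise

We proceed in three steps. We first construct a private quantum encoding. We then show that it reproduces every Gaussian-smoothed classifier. Finally, we show that any private quantum encoding serving a model can be converted back into Gaussian-smoothed classifiers.

Let $\Gamma_1,\dots,\Gamma_d$ be Jordan–Wigner Majorana operators on $\lceil d/2\rceil$ qubits, and put $D=2^{\lceil d/2\rceil}$. These Hermitian operators anticommute and square to $I$, and their products of odd length are traceless. Hence $\Gamma(x)=\sum_ix_i\Gamma_i$ has eigenvalues $\pm|x|$. The state $(I+\Gamma(x))/D$ comes from Tsirelson's construction [15], and it realises the hyperbit of Pawłowski and Winter [16]. Depolarising it with probability $1/2$ gives
$$\chi_x=\frac1D\Big(I+\frac12\Gamma(x)\Big).\tag{1}$$
This state can be prepared from one partly polarised qubit and maximally mixed ancillas, using $d-1$ one- and two-qubit rotations $e^{\theta\Gamma_i\Gamma_{i+1}}$.

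**Lemma 1.** *The encoding $\chi_x^{\otimes L}$ is $\epsilon$-private at radius $\epsilon/L$.*

*Proof of Lemma 1.* Since $\chi_{x'}\ge I/(2D)$, we have $\chi_x-\chi_{x'}\le|x-x'|I/(2D)\le|x-x'|\chi_{x'}$. Taking tensor powers gives $\chi_x^{\otimes L}\le e^{L|x-x'|}\chi_{x'}^{\otimes L}$. ∎

The link between this encoding and Gaussian noise is a class of polynomials that can be estimated from either. We write $\nabla_\ell f=\nabla^\ell f/\ell!$ for the $\ell$th Taylor tensor of $f$.

**Definition 6 (Regular polynomial).** A real polynomial $Q$ is *$N$-regular* if it has degree at most $N$ and $\|\nabla_\ell Q(x)\|^2\le(N/\ell)^\ell$ for all $\ell\ge1$ and $x\in S$.

**Lemma 2.** *Let $Q$ be $N$-regular.*

*(a) If $L\ge8N$, there is an observable that has mean $Q(x)$ and variance at most $8N/L$ in $\chi_x^{\otimes L}$, for all $x\in S$.*

*(b) If $s^2N\le1/2$, there is a function of $x+sG$ that has mean $Q(x)$ and variance at most $2s^2N$, for all $x\in S$.*

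*Proof of Lemma 2.* The estimators are a quantum U-statistic and a Hermite expansion. Appendix A gives the calculation. ∎

**Proposition 1.** *Let $s,\delta\in(0,1]$. There is $L=O_\delta(s^{-2})$, independent of $d$, with the following property. For every measurable $\varphi:\mathbb R^d\to[-1,1]$, some decoder $M$ on $\chi_x^{\otimes L}$ satisfies*
$$|\langle M\rangle_x-\mathbb E\varphi(x+sG)|\le\delta\qquad\text{for all }x\in S.$$

*Proof of Proposition 1.* Appendix B shows that a Taylor truncation of the smoothed classifier is regular. ∎

The function $\varphi$ is arbitrary and may, for example, be a trained neural network.

For the converse, fix a task $X$ and an encoding that serves $\mathcal F$. Let $M_g$ be the decoder for $gX$, and average over Haar-random rotations:
$$F(x)=\mathbb E_g\langle M_g\rangle_{gx}.\tag{2}$$
Corruption commutes with rotations, so $b\,\mathcal RF\ge\beta$ on $X_b$. We will show that privacy forces $\mathcal RF$ to be close to a regular polynomial.

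A *slice* is a sphere $S\cap(w+J)$, where $J$ is a subspace, $w\in J^\perp$ and $|w|<1$. The choice $J=\mathbb R^d$ gives $S$ itself. Let $F^{=\ell}$ be the spherical harmonic component of degree $\ell$ of $F$ restricted to the slice. Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability measure on the slice. We write $h_\ell(j)$ for the dimension of the space of degree-$\ell$ harmonics in $j$ variables.

**Definition 7 (Weight).** A bounded function $F$ on $S$ has *weight $m$* if, on every slice with $j=\dim J\ge j_0/2$,
$$\sum_{\ell\ge0}t^\ell h_\ell(j)\|F^{=\ell}\|_2^2\le6e^{mt}\qquad\text{for all }t\in[0,1].\tag{3}$$

**Lemma 3.** *If a quantum encoding is $\epsilon$-private at radius $r$, then the function (2) has weight $\max(1,4\epsilon/r)$.*

*Proof of Lemma 3.* Schur orthogonality bounds the sum by an overlap of encoded states, which privacy controls. See Appendix C. ∎

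**Lemma 4.** *For every $\delta\in(0,1)$ there are $c_1,C_1>0$, depending only on $\delta$ and $\gamma$, such that the following holds. If $F$ has weight $m$ with $1\le m\le c_1d$, then some $C_1m$-regular polynomial $Q$ satisfies $|Q-\mathcal RF|\le\delta$ everywhere on $S$.*

*Proof of Lemma 4.* Appendix D proves an exact identity expressing each derivative of $\mathcal RF$ at a point through the harmonics of $F$ on random slices through that point. ∎

It matters that Lemma 4 holds at every point, because the classes $X_\pm$ may have arbitrarily small measure. We can now state the main result.

**Theorem 1 (Quantum square law).** *There are constants $c,C>0$ such that every model with $C/\sqrt d\le\sigma\le c$ has*
$$r_Q=\Theta(\epsilon\sigma^2).$$
*This order is attained by $\Theta(\sigma^{-2})$ copies of the depolarised state (1).*

*Proof of Theorem 1.* Lemma 1 and Proposition 1 give the lower bound. Lemmas 3, 4 and 2(b) give the upper bound. Appendix E assembles both. ∎

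We illustrate the theorem with two models.

### A. Linear classifier

**Corollary 1.** *Let $\mathcal F$ consist of the tasks $X_\pm=\{x\in S:\pm\langle w,x\rangle\ge\mu\}$ with $w\in S$. Then $\sigma=\Theta(\mu)$. In the range of Theorem 1, $r_Q=\Theta(\epsilon\mu^2)$, independently of $d$.*

*Proof of Corollary 1.* The decoder $\operatorname{sign}\langle w,y\rangle$ tolerates noise of order $\mu$. Conversely, two points at distance $2\mu$ have opposite labels. Under noise $s$ their total variation distance is at most $2\mu/s$, and it must be at least $\beta$. ∎

### B. Polynomial kernel classifier

Let $\mathcal F_{k,\mu}$ consist of the tasks $X_\pm=\{x\in S:\pm f(x)\ge\mu\}$, where $f$ is a polynomial of degree at most $k$ with $|f|\le1$ on the unit ball.

**Corollary 2.** *For each $k\ge2$ there is $\mu_k>0$ such that, for fixed $0<\mu\le\mu_k$ and large $d$, the model $\mathcal F_{k,\mu}$ has*
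$$\sigma=\Theta\big(d^{-1/2+1/(2k)}\big),\qquad r_Q=\Theta\big(\epsilon\,d^{-1+1/k}\big).$$
*Here the constants also depend on $k$ and $\mu$.*

*Proof of Corollary 2.* Appendix F computes $\sigma$, and Theorem 1 then applies. ∎

The quantum bound of [3] does not contain the degree. Corollary 2 shows that the degree must return once the accuracy is fixed and distances are measured on the classical data.

## IV. Advantages of the protocol

The protocol depends on the model only through the number of copies, and its guarantee covers any later processing. Its privacy comes from the depolarisation, since the noiseless states have different supports. The choice of encoding is equally important. For the depolarised amplitude encoding $\rho_x=|x\rangle\langle x|/2+I/(2d)$, a tangential derivative satisfies $\|\rho_x^{-1/2}(\partial\rho_x)\rho_x^{-1/2}\|_{\rm op}=\Theta(\sqrt d)$. For (1), this quantity is at most $1$.

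### A. Comparison to the best possible classical protocols

**Theorem 2 (Classical private encodings).** *There are constants $c,C>0$ such that every model with $C/\sqrt d\le\sigma\le c$ has*
$$r_C=\Theta(\epsilon\sigma/\sqrt d).$$
*This order is attained by additive noise with density proportional to $e^{-\kappa|z|}$, where $\kappa=\Theta(\sqrt d/\sigma)$.*

*Proof of Theorem 2.* The noise is the Euclidean $K$-norm mechanism [13]. For the converse, concentration of measure forces a classical private encoding to have weight $O(1+\epsilon^2/(r^2d))$. See Appendix G. ∎

Theorems 1 and 2 give
$$r_Q/r_C=\Theta(\sigma\sqrt d).$$
For linear classifiers with a small constant margin, this ratio is $\Theta(\sqrt d)$. For polynomials, $r_C=\Theta(\epsilon d^{-1+1/(2k)})$. Quantum noise therefore protects degree $2k$ as well as classical noise protects degree $k$.

The comparison changes if the classical defender needs robustness but not pure privacy.

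**Theorem 3 (Classical black-box certificates).** *There are constants $c,C>0$ such that every model with $C/\sqrt d\le\sigma\le c$ has $r_B=\Theta(\sigma)$. This order is attained by Gaussian smoothing.*

*Proof of Theorem 3.* After outputs with very large likelihood ratio are discarded, a certifying encoding has weight $O(r^{-2})$. See Appendix H. ∎

## V. Discussion

For rotation-invariant models, a single classical parameter determines the best private defence, whether quantum or classical. Depolarisation is an optimal quantum noise, and its advantage grows with the model's tolerance. When $\sigma=O(d^{-1/2})$ and $d$ is large, Claim 2 in Appendix E gives $r_Q=O(\epsilon/d)$. Spherical Laplace noise of constant length is already private at that radius.

The corruption in Definition 3 cannot simply be removed. Consider the tasks made of two points at a small distance $\Delta$, for which $\sigma=\Theta(\Delta)$. Applying (1) to the feature vector $x^{\otimes\lceil\Delta^{-2}\rceil}$ separates the exact points with a constant number of copies, at privacy radius $\Omega(\epsilon\Delta)$. Theorem 1 shows that such a gain cannot survive corruption.

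Our results are information-theoretic. The states are easy to prepare, but we do not claim that the decoder of Proposition 1 is efficient. It would be useful to know which trained networks admit efficient decoders. We have also not determined, model by model, the optimal radius for quantum encodings under approximate privacy.

## Appendix A: Proof of Lemma 2

(a) Write $Q(x)=\sum_{n\le N}\langle A_n,x^{\otimes n}\rangle$ with real symmetric tensors $A_n$. Let $Y_i^a$ be $2\Gamma_i$ acting on copy $a$. For a set $U=\{a_1,\dots,a_n\}$ of copies and a symmetric tensor $A$, put
$$A[Y;U]=\sum_{i_1,\dots,i_n}A_{i_1\dots i_n}Y_{i_1}^{a_1}\cdots Y_{i_n}^{a_n}.$$
This operator is Hermitian because different copies commute. Following Hoeffding [17], define
$$O=\sum_n\binom Ln^{-1}\sum_{|U|=n}A_n[Y;U].$$
Substitute $Y_i^a=x_i+Z_i^a$. The tensor $\nabla_\ell Q(x)$ is the sum over $n$ of $\binom n\ell A_n$ contracted with $x^{\otimes(n-\ell)}$, so
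$$O=Q(x)+\sum_{\ell\ge1}\binom L\ell^{-1}\sum_{|U|=\ell}\nabla_\ell Q(x)[Z;U].$$
Odd products of the $\Gamma_i$ are traceless. On one copy this gives $\operatorname{Tr}(\chi_xZ_i)=0$ and $\operatorname{Tr}(\chi_xZ_iZ_j)=4\delta_{ij}-x_ix_j$. Hence $O$ has mean $Q(x)$.

The product of the terms for two different sets $U$ has mean zero, because some copy occurs in only one of them. Using $\binom L\ell\ge(L/\ell)^\ell$, we obtain
$$\operatorname{Var}O\le\sum_{1\le\ell\le N}\binom L\ell^{-1}4^\ell\|\nabla_\ell Q(x)\|^2\le\sum_{\ell\ge1}(4N/L)^\ell\le8N/L.$$

(b) Let $\widehat Q(y)=\mathbb EQ(y+\mathrm isG')$, where $G'$ is an independent standard Gaussian vector. Taylor expansion at $x$ gives
$$\widehat Q(x+sG)=\sum_\ell s^\ell\langle\nabla_\ell Q(x),\mathrm{He}_\ell(G)\rangle,$$
where $\mathrm{He}_\ell$ is the Hermite tensor. By orthogonality, the mean is $Q(x)$ and the variance is
$$\sum_{\ell\ge1}s^{2\ell}\ell!\,\|\nabla_\ell Q(x)\|^2\le\sum_{\ell\ge1}(s^2N)^\ell\le2s^2N.\qquad∎$$

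## Appendix B: Proof of Proposition 1

The function $f(y)=\mathbb E\varphi(y+sG)$ is entire. At every $y\in\mathbb R^d$, Parseval's identity for the Hermite expansion of $\varphi(y+s\,\cdot)$ reads
$$\sum_\ell s^{2\ell}\ell!\,\|\nabla_\ell f(y)\|^2=\mathbb E\varphi(y+sG)^2\le1.$$
Thus $\|\nabla_\ell f(y)\|^2\le(e/(s^2\ell))^\ell$ for $\ell\ge1$.

Let $N=\lceil16e/s^2+\log_2(2/\delta)\rceil$, and let $Q$ be the degree-$N$ Taylor polynomial of $f$ at $0$. For $n>N$ we have $\|\nabla_nf(0)\|\le4^{-n}$. So for $x\in S$ and $\ell\ge0$,
$$\|\nabla_\ell(f-Q)(x)\|\le\sum_{n>N}\binom n\ell4^{-n}\le2^{-N}.$$
In particular, $|f-Q|\le\delta/2$ on $S$. For $1\le\ell\le N$,
$$\|\nabla_\ell Q(x)\|\le4^{-\ell}(N/\ell)^{\ell/2}+2^{-N}\le(N/\ell)^{\ell/2},$$
so $Q$ is $N$-regular.

Take $L=\lceil32N/\delta^2\rceil$ and the observable of Lemma 2(a). Let $M$ be this observable with its eigenvalues clipped to $[-1,1]$. Clipping does not move an outcome away from $f(x)\in[-1,1]$. Therefore $|\langle M\rangle_x-f(x)|\le\sqrt{8N/L}+\delta/2\le\delta$. ∎

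## Appendix C: Proof of Lemma 3

Fix a slice and write its points as $w+sv$, where $s=\sqrt{1-|w|^2}$ and $v$ is a unit vector in $J$. Let $\mathcal P_t$ be the Poisson operator in the variable $v$. It multiplies harmonics of degree $\ell$ by $t^\ell$.

**Step 1: averaging over rotations.** Let $u$ be Haar-random in $O(J)$, acting trivially on $J^\perp$. By invariance of Haar measure,
$$F(w+sv)=\mathbb E_gF_g(v),\qquad F_g(v)=\mathbb E_u\langle M_{gu}\rangle_{g(w+suv)}.$$
The left side of (3) is convex in $F$, so it suffices to bound it for each $F_g$. Fix $g$. Suppose that, in some real Hilbert space, every decoder can be written as
$$\langle M\rangle_{g(w+sv)}=\langle\zeta_M,\psi(v)\rangle,\qquad\|\zeta_M\|\le1,\tag{C1}$$
with $\psi$ square integrable. Put
$$W(t)=\mathbb E_v\langle\psi(v),\mathcal P_t\psi(v)\rangle=\sum_\ell t^\ell\|\psi^{=\ell}\|_2^2.$$

Expand $\psi^{=\ell}=\sum_a\psi_aY_a$ in an orthonormal basis of harmonics. Let $Y$ be any unit harmonic of degree $\ell$. Schur orthogonality gives
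$$\mathbb E_u\langle Y_a\circ u,Y\rangle\langle Y_{a'}\circ u,Y\rangle=\delta_{aa'}/h_\ell(j).$$
By Cauchy–Schwarz,
$$\langle F_g,Y\rangle^2\le\mathbb E_u\Big\|\sum_a\psi_a\langle Y_a\circ u,Y\rangle\Big\|^2=\frac{\|\psi^{=\ell}\|_2^2}{h_\ell(j)}.$$
Maximising over $Y$ and summing over $\ell$ yields
$$\sum_\ell t^\ell h_\ell(j)\|F_g^{=\ell}\|_2^2\le W(t).\tag{C2}$$

**Step 2: a bound on the Poisson operator.** We use the ray description of harmonic measure that underlies Malmheden's theorem [19]. For $y\in J$ with $|y|<1$ and a unit vector $\omega\in J$, put
$$q=\sqrt{1-|y|^2+\langle y,\omega\rangle^2},\qquad a=q-\langle y,\omega\rangle.$$
The ray from $y$ in direction $\omega$ meets the unit sphere at $\xi=y+a\omega$, and $\langle\xi,\omega\rangle=q$. The surface element is $d\xi=a^{j-1}q^{-1}d\omega$, and the Poisson kernel is $(1-|y|^2)a^{-j}$. In the variable $\omega$, harmonic measure therefore has density
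$$\frac{1-|y|^2}{aq}=1+\frac{\langle y,\omega\rangle}q\le2.$$
Also $|a-1|\le|y|$, so $|\xi-\omega|\le2|y|$.

Chaining Definition 5 along a great circle gives
$$\rho_x\le e^{1+\kappa|x-x'|}\rho_{x'}\quad\text{for all }x,x'\in S,\qquad\kappa=2\epsilon/r.\tag{C3}$$
Let $\tau(v)=\rho_{g(w+sv)}$ and $\bar\tau=\mathbb E_v\tau(v)$. Taking $y=tv$ above and using $s\le1$, we get for $t<1$
$$\mathcal P_t\tau(v)\le2\,\mathbb E_\omega\tau(\xi)\le2e^{1+2\kappa t}\,\bar\tau.\tag{C4}$$

**Step 3: the choice of Hilbert space.** All the states have the same support, and we restrict to it. We use the weighting of the quantum collision entropy [18]:
$$\psi(v)=\bar\tau^{-1/4}\tau(v)\bar\tau^{-1/4},\qquad\zeta_M=\bar\tau^{1/4}M\bar\tau^{1/4}.$$
Hölder's inequality gives $\|\zeta_M\|\le1$, so (C1) holds. By (C4),
$$W(t)=\mathbb E_v\operatorname{Tr}\big[\bar\tau^{-1/2}\tau(v)\bar\tau^{-1/2}\,\mathcal P_t\tau(v)\big]\le2e^{1+2\kappa t}\le6e^{4\epsilon t/r}.$$
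The case $t=1$ follows by monotone convergence. Together with (C2), this proves the lemma. ∎

## Appendix D: Proof of Lemma 4

The argument is a spherical analogue of Fourier analysis under random restrictions [20]. Averages over random subspheres were used for lower bounds by Klartag and Regev [21].

Let $H_n$ be the space of harmonic homogeneous polynomials of degree $n$ on $\mathbb R^d$. Let $(a)_n=a(a+1)\cdots(a+n-1)$ and $k_0=d-j_0$. We use the following standard facts [22]. First,
$$h_n(d)=\frac{(2n+d-2)(n+d-3)!}{n!\,(d-2)!}\ge\frac{(d-1)_n}{n!}.$$
Second, each $f\in H_n$ equals $\langle T,x^{\otimes n}\rangle$ for a traceless symmetric tensor $T$, and on $S$ it satisfies
$$|f(x)|^2\le h_n(d)\|f\|_2^2,\qquad\sum_i\|\partial_if\|_2^2=n(2n+d-2)\|f\|_2^2,$$
$$\|f\|_2^2=\frac{n!\,\|T\|^2}{d(d+2)\cdots(d+2n-2)}.$$

**Step 1: the restriction identity.** On the slice $S\cap(w+J)$, write $F^{=\ell}(w+v)=\langle T_\ell^J(w),v^{\otimes\ell}\rangle$. Here $T_\ell^J(w)$ is a traceless symmetric tensor on $J$, regarded as a tensor on $\mathbb R^d$. For $3\le j<d$, define
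$$\mathcal T_\ell^jF(x)=\mathbb E_{\dim J=j}\,T_\ell^J(\Pi_{J^\perp}x).$$
In particular, $\mathcal T_0^{j_0}=\mathcal R$. We claim that for $f\in H_n$ and $\ell\le n$,
$$\mathcal T_\ell^jf=\frac{\ell!\,h_\ell(j)\,(d-j)_{n-\ell}}{n!\,h_n(d)}\,\nabla_\ell f.\tag{D1}$$

Decompose $f(w+v)$ into harmonics in $v$ times powers of $|v|^2$, and substitute $|v|^2=1-|w|^2$. This shows that $T_\ell^J(w)$ is a polynomial in $w$ of degree at most $n-\ell$. So $f\mapsto\mathcal T_\ell^jf$ is an $O(d)$-equivariant linear map from $H_n$ into $\bigoplus_{i\le n}(\mathbb R^d)^{\otimes i}$.

The complexification of $H_n$ is irreducible with highest weight $(n,0,\dots,0)$. This weight does not occur in $(\mathbb C^d)^{\otimes i}$ for $i<n$, and it occurs once for $i=n$. The equivariant map is therefore unique up to scale, which gives $\mathcal T_\ell^jf=\alpha\nabla_\ell f$ for some constant $\alpha$.

To find $\alpha$, contract both sides with $x^{\otimes\ell}$ for $x\in S$. By Euler's identity, the right side becomes $\alpha\binom n\ell f(x)$. The left side becomes $\mathbb E_J(E_\ell^Jf)(x)$, where $E_\ell^J$ projects $H_n$ onto its $O(J)$-isotypic component of harmonic degree $\ell$.

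Among the polynomials of degree at most $n$ on $S$, this component is spanned by the products $q(w)Y(v)$ with $\deg q\le n-\ell$ and $Y$ harmonic of degree $\ell$. Products of basis elements are linearly independent on $S$. Subtracting the count for degree at most $n-1$ shows that $E_\ell^J$ has rank $h_\ell(j)(d-j)_{n-\ell}/(n-\ell)!$ on $H_n$. Taking traces, this rank equals $\alpha\binom n\ell h_n(d)$, which proves (D1).

The case $\ell=0$ shows that $\mathcal R$ acts on $H_n$ by
$$\lambda_n=\frac{(k_0)_n}{n!\,h_n(d)}\le\frac{(k_0)_n}{(d-1)_n}.$$
Now take $j=j_0-\ell$ in (D1) and use $(k_0)_n=(k_0)_\ell(k_0+\ell)_{n-\ell}$. The dependence on $n$ cancels:
$$\lambda_n\nabla_\ell f=\theta_\ell\,\mathcal T_\ell^{j_0-\ell}f,\qquad\theta_\ell=\frac{(k_0)_\ell}{\ell!\,h_\ell(j_0-\ell)}.\tag{D2}$$
For $n<\ell$ both sides vanish, so (D2) holds for every $n$.

**Step 2: high degrees.** Let $N=\lceil C_0m\rceil$, with $C_0\ge1$ chosen below. Afterwards we take $c_1$ small enough that $N\le j_0/8$. Let $0\le\ell\le N$, and let $F_n\in H_n$ be the components of $F$ on $S$.

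For $f\in H_n$ with $n\ge1$, the standard facts give
$$h_{n-1}(d)\sum_i\|\partial_if\|_2^2=n^2\,\frac{2n+d-4}{n+d-3}\,h_n(d)\|f\|_2^2\le2n^2h_n(d)\|f\|_2^2.$$
Iterate this $\ell$ times, apply the pointwise bound, and use (3) on $S$ with $t=1$. This gives
$$\|\nabla_\ell F_n(x)\|\le2^{\ell/2}\binom n\ell\sqrt6\,e^{m/2}\qquad(x\in S).\tag{D3}$$

Let $B$ have the $\mathrm{Beta}(k_0,j_0-1)$ distribution, so that $\lambda_n\le\mathbb EB^n$. We have
$$\mathbb EB^N=\prod_{i=0}^{N-1}\Big(1-\frac{j_0-1}{d-1+i}\Big)\le e^{-\gamma N/4},$$
$$\mathbb E(1-B)^{-2\ell-2}=\prod_{i=1}^{2\ell+2}\frac{d-1-i}{j_0-1-i}\le(2/\gamma)^{2\ell+2}.$$
Use $\sum_n\binom n\ell z^n\le(1-z)^{-\ell-1}$, then $1-\sqrt B\ge(1-B)/2$ and Cauchy–Schwarz:
$$\sum_{n>N}\lambda_n\binom n\ell\le\mathbb E\big[B^{N/2}(1-\sqrt B)^{-\ell-1}\big]\le(4/\gamma)^{\ell+1}e^{-\gamma N/8}.$$
Since $m\ge1$, we can choose $C_0=C_0(\delta,\gamma)$ so that this and (D3) imply
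$$\sum_{n>N}\lambda_n\|\nabla_\ell F_n(x)\|\le\delta\,(6/\gamma)^\ell.\tag{D4}$$

We can now sum (D2) over $n$. For every $x\in S$,
$$\sum_n\lambda_n\nabla_\ell F_n(x)=\theta_\ell\,\mathcal T_\ell^{j_0-\ell}F(x).\tag{D5}$$
To justify this, write the right side as $\mathbb E[KF(x')]$, where $x'$ is a uniform point of the random slice through $x$. The tensor $K$ has norm $O_{d,\ell}(|\Pi_Jx|^{-\ell})$, so it is integrable by (D6) below. The law of $x'$ is absolutely continuous on $S$. Identity (D5) holds for $\mathcal P_tF=\sum_nt^nF_n$, whose series converges uniformly. As $t\to1$, $\mathcal P_tF\to F$ boundedly and almost everywhere, so the right side converges. The left side converges by (D4).

**Step 3: low degrees.** Let $1\le\ell\le N$ and $j=j_0-\ell$. The slice through $x$ has radius $s=|\Pi_Jx|$, and $s^2$ has the $\mathrm{Beta}(j/2,(d-j)/2)$ distribution. Thus
$$\mathbb Es^{-2\ell}=\prod_{i=1}^\ell\frac{d-2i}{j-2i}\le(2/\gamma)^\ell.\tag{D6}$$
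We also have $\theta_\ell\le(d/(j-1))^\ell\le(2/\gamma)^\ell$.

Since $j(j+2)\cdots(j+2\ell-2)\le2^\ell(j-1)_\ell\le2^\ell\ell!\,h_\ell(j)$, inequality (3) with $t=\ell/N$ gives
$$\|T_\ell^J\|^2\le s^{-2\ell}\,2^\ell h_\ell(j)\|F^{=\ell}\|_2^2\le6s^{-2\ell}(2eN/\ell)^\ell.$$
So the right side of (D5) has squared norm at most $6(2/\gamma)^{3\ell}(2eN/\ell)^\ell$.

Put $Q=\sum_{n\le N}\lambda_nF_n$. By (D4) and (D5) with $\ell=0$, we have $|Q-\mathcal RF|\le\delta$ on $S$. For $1\le\ell\le N$, the same two statements give $\|\nabla_\ell Q(x)\|^2\le(C_\gamma N/\ell)^\ell$ with $C_\gamma\ge1$. Hence $Q$ is $C_1m$-regular. ∎

## Appendix E: Proof of Theorem 1

For coupled random vectors $U,V$ independent of $G$, the total variation distance satisfies
$$\mathrm{TV}(U+sG,V+sG)\le\mathbb E|U-V|/s.\tag{E1}$$
The next two claims are also used for Theorems 2 and 3.

**Claim 1.** *Let $\delta=(1-\beta)/3$ and $\sigma\ge C/\sqrt d$, with $C$ large. There is $\sigma_1=\Theta(\sigma)$, with $\sigma_1\le\sigma$, such that every task in $\mathcal F$ has a decoder $\varphi$ with $b\,\mathbb E\varphi(\tilde x+\sigma_1G)\ge\beta+\delta$ on $X_b$.*

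*Proof.* One observation at noise $\sigma_0=\sigma/(2\sqrt K)$ can simulate $K$ independent observations at noise $\sigma/2$, because the sample mean is sufficient. For a large constant $K$, majority vote therefore has bias at least $\beta+2\delta$ on $x+\sigma_0G$.

Write $\tilde x=\tau x+\sqrt{1-\tau^2}\,\xi$, where $\xi$ is an independent uniform unit vector orthogonal to $x$. Here $\tau=1-s^2+s^2\omega_1$, where $s=|\Pi_Jx|$ and $\omega_1$ is one coordinate of an independent uniform unit vector in $\mathbb R^{j_0}$. Thus $\tau$ has mean $\lambda=1-j_0/d\in[1/3,1-\gamma]$ and variance at most $2/d$.

Put $a^2=(1-\lambda^2)/(d-1)$. Couple a standard Gaussian vector $G'$ to $\tilde x$ by giving its component orthogonal to $x$ the direction $\xi$. The length of that component differs from $\sqrt{d-1}$ by $O(1)$ on average. Also $|\sqrt{1-\tau^2}-\sqrt{1-\lambda^2}|\le2|\tau-\lambda|/\sqrt\gamma$. Hence
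$$\mathbb E|\tilde x-(\lambda x+aG')|=O(d^{-1/2}).$$
Take $\sigma_1^2=\lambda^2\sigma_0^2-a^2$, which is $\Theta(\sigma^2)$ for large $C$. By (E1), $(\tilde x+\sigma_1G)/\lambda$ is within total variation $O(1/C)$ of $x+\sigma_0G$. For large $C$, the loss in bias is at most $\delta$. ∎

**Claim 2.** *Let $\beta'\in(0,1)$ and $m\ge1$. Suppose that every task in $\mathcal F$ has a function $F$ of weight $m$ with $b\,\mathcal RF\ge\beta'$ on $X_b$. Then $m\ge c'\min(\sigma^{-2},d)$, where $c'>0$ depends only on $\beta,\beta',\gamma$.*

*Proof.* Apply Lemma 4 with $\delta=\beta'/2$. We may assume $m\le c_1d$. This gives a $C_1m$-regular polynomial $Q$ with $bQ\ge\beta'/2$ on $X_b$. By Chebyshev's inequality, the sign of the estimator in Lemma 2(b) is wrong with probability at most $8s^2C_1m/\beta'^2$. For $s^2=c'/m$ with $c'$ small, this is at most $(1-\beta)/2$. Hence $\sigma^2\ge c'/m$. ∎

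For the lower bound on $r_Q$, apply Proposition 1 with $s=\sigma_1$ to the decoders of Claim 1. Then $\chi_x^{\otimes L}$ serves $\mathcal F$ with $L=O(\sigma^{-2})$. Lemma 1 gives $r_Q=\Omega(\epsilon\sigma^2)$.

For the upper bound, let a quantum encoding serve $\mathcal F$ and be $\epsilon$-private at radius $r$. Lemma 3 and Claim 2 give $\max(1,4\epsilon/r)\ge c'\sigma^{-2}$. If $c$ is small, the right side exceeds $1$, and so $r=O(\epsilon\sigma^2)$. ∎

## Appendix F: Proof of Corollary 2

**Lower bound on $\sigma$.** The homogeneous parts of $f$ are bounded by $O_k(1)$ on the unit ball, by equivalence of norms on univariate polynomials of degree at most $k$. By polarisation, the multilinear form $\nabla_\ell f(x)$ is then $O_k(1)$ on unit vectors, for every $x\in S$. Fixing all but one index and summing gives
$$\|\nabla_\ell f(x)\|^2=O_k(d^{\ell-1})\le O_k(d^{\ell(1-1/k)})\qquad(1\le\ell\le k).$$
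So $f$ is $O_k(d^{1-1/k})$-regular. Lemma 2(b) and Chebyshev's inequality give $\sigma=\Omega(d^{-1/2+1/(2k)})$.

**Upper bound on $\sigma$.** We use a second moment calculation for a spiked tensor, as in [23]. Let $n=\lfloor d/k\rfloor$. Draw $b\in\{\pm1\}$ and $z^1,\dots,z^k\in\{\pm1\}^n$ uniformly. Let $x=(z^1,\dots,z^k)/\sqrt{kn}$, padded with zeros. Put
$$Z=n^{-k/2}z^1\otimes\cdots\otimes z^k,\qquad A=\Xi+b\alpha\sqrt n\,Z,\qquad\alpha^2=\frac1{2e\,10^k},$$
where $\Xi$ has independent standard Gaussian entries. By the usual net argument, the multilinear form $A$ is at most $C_k\sqrt n$ on unit vectors with probability $1-o(1)$.

Let $f_A(y)=A(y^1,\dots,y^k)/(C_k\sqrt n)$. Since $\langle\Xi,Z\rangle$ is standard normal, with probability $1-o(1)$ this polynomial defines a task in $\mathcal F_{k,\mu}$ and satisfies
$$bf_A(x)\ge\mu_k:=\alpha k^{-k/2}/(2C_k).$$
Suppose that the model tolerates noise $s$, and let $Y=x+sG$. The laws of $(A,Y)$ given $b=\pm1$ must then have total variation distance $\Delta\ge\beta-o(1)$.

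Given $Y$ and $b$, the density of $A$ relative to $\Xi$ is
$$\Lambda_b=\mathbb E_{z|Y}\exp\big(b\alpha\sqrt n\langle A,Z\rangle-\alpha^2n/2\big).$$
Let $z,z'$ be independent samples from the posterior given $Y$. Cauchy–Schwarz under the law of $(\Xi,Y)$ gives
$$\Delta^2\le\tfrac14\mathbb E(\Lambda_+-\Lambda_-)^2=\mathbb E\sinh(\alpha^2n\langle Z,Z'\rangle)=\sum_{i\text{ odd}}\frac{(\alpha^2n)^i}{i!}(\mathbb ER^i)^k,$$
where $R=\langle z^1,z'^1\rangle/n$. This is an average of $n$ independent signs with a common mean $\theta$. If $p_\pm$ are the two conditional densities of one coordinate of $Y$, then
$$0\le\theta=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac1{s^2kn}.$$

For odd $i$, expanding $R^i$ shows that $0\le\mathbb ER^i\le\theta$. For $t>0$ we therefore also have
$$\frac{(tn)^i}{i!}\mathbb ER^i\le\mathbb E\sinh(tnR)\le e^{nt^2/2}\sinh(n\theta t)\le n\theta t\,e^{nt^2/2+n\theta t}.$$
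Choose $t=i/(nu)$ with $u=\theta+\sqrt{i/n}$. Together the two bounds give $\mathbb ER^i\le5^i\theta\min(1,u)^{i-1}$.

Suppose that $n\theta^k\le1$. Considering which term of $u$ is larger, and using $k\ge2$, we find $\min(1,u)^k\le2^ki/n$. Hence
$$\Delta^2\le n\theta^k\sum_{i\ge1}(e\,10^k\alpha^2)^i=n\theta^k.$$
This bound is trivial when $n\theta^k>1$. So $n\theta^k\ge\beta^2-o(1)$, which gives $s^2=O(d^{-1+1/k})$. ∎

## Appendix G: Proof of Theorem 2

We use two published facts about the unit sphere in $\mathbb R^j$.

- *Hypercontractivity* [24]: $\|\mathcal P_tf\|_q\le\|f\|_p$ whenever $1<p\le q$ and $t^2\le(p-1)/(q-1)$. In particular, $\|f\|_4\le3^{n/2}\|f\|_2$ for polynomials of degree at most $n$.
- *Concentration* [25]: a $K$-Lipschitz function satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{K^2/(2(j-1))}$.

**Lower bound.** Take $\delta$ and $\sigma_1$ from Claim 1. Put $a=\delta\sigma_1/12$, and let $Z$ have density proportional to $e^{-\sqrt d|z|/a}$. The encoding $x+Z$ is $\epsilon$-private at radius $\epsilon a/\sqrt d$.

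The length $|Z|$ has mean $a\sqrt d$ and standard deviation $a$. Also $\mathbb E\big||G|-\sqrt d\big|\le\sqrt2$. Giving $Z$ and $G$ the same direction, we get $\mathbb E|Z-aG|\le3a$. The decoder adds Gaussian noise of level $\sqrt{\sigma_1^2-a^2}\ge\sigma_1/2$ and applies the function $\varphi$ of Claim 1. By (E1), its bias drops by at most $\delta$. So the encoding serves $\mathcal F$.

**A general bound on the weight.** Return to Step 1 of Appendix C. Let $p_v$ be the densities on the rotated slice, which we allow to have total mass at most $1$. Put $\bar p=\mathbb E_vp_v$ and $\pi_y(v)=p_v(y)/\bar p(y)$, so that $\mathbb E_v\pi_y=1$. Then (C1) holds for almost every $v$, with $\psi(v)=p_v/\sqrt{\bar p}$ and $\zeta_M=M\sqrt{\bar p}$.

Jensen's inequality gives $\mathbb E\pi_y^{1+t}\le(\mathbb E\pi_y^2)^t$. Together with hypercontractivity and Hölder's inequality, this yields
$$W(t)=\int\bar p\,\|\mathcal P_{\sqrt t}\pi_y\|_2^2\le\int\bar p\,\|\pi_y\|_{1+t}^2\le W(1)^{2t/(1+t)}.\tag{G1}$$
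By (C2), if $W(1)\le e^A$ on every rotated slice, with $A\ge0$, then the function (2) has weight $2A$.

**Upper bound.** Let a classical encoding serve $\mathcal F$ and be $\epsilon$-private at radius $r$. Inequality (C3) holds for its densities, with $\kappa=2\epsilon/r$. The function
$$f(v)=\inf_{v'}\big(\ln\pi_y(v')+\kappa|v-v'|\big)$$
is therefore $\kappa$-Lipschitz and satisfies $f\le\ln\pi_y\le f+1$. Since $e^{\mathbb Ef}\le\mathbb E\pi_y=1$, concentration gives
$$\mathbb E\pi_y^2\le e^2\,\mathbb Ee^{2f}\le e^{2+2\kappa^2/(j-1)}.$$
The same bound holds for $W(1)$. So the function (2) has weight $4+O(\epsilon^2/(r^2d))$. By Claim 2, this is at least $c'\sigma^{-2}$. For small $c$, it follows that $r=O(\epsilon\sigma/\sqrt d)$. ∎

## Appendix H: Proof of Theorem 3

By Claim 1, the encoding $x+\sigma_1G$ serves $\mathcal F$. By (E1), it certifies radius $\beta\sigma_1/4$. For the converse, let $p_x$ serve $\mathcal F$ and certify a radius $r\le2$.

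**Step 1: a certificate bounds total variation.** Put $q=(1+\beta)/2$ and $\eta=\beta\max(q,1/(2q))<\beta$. We claim that $\mathrm{TV}(p_x,p_{x'})\le\eta$ whenever $|x-x'|\le r$. Let a test $0\le E\le1$ accept with probability $u$ at $x$ and $v<u$ at $x'$.

- If $u\ge q$, apply the certificate to $qE/u$. This gives $v>u/(2q)$, so $u-v\le\beta/(2q)$.
- If $1-v\ge q$, argue in the same way with $1-E$, exchanging $x$ and $x'$.
- Otherwise, apply the certificate to $1-(1-q)(1-E)/(1-u)$. This gives $1-u>2(1-q)(1-v)$, so $u-v<\beta(1-v)<\beta q$.

**Step 2: large likelihood ratios are rare.** Let $\delta\in(0,1/2)$ be a small constant, and let $\phi(x,y)=\sqrt{p_x(y)}$. Norms in this step are $L^2$ norms in both variables, and $\phi_n$ is the harmonic component of degree $n$ in $x$.

Draw $x$ uniformly, and draw $x'$ from the Poisson kernel at $tx$, where $t=1-\delta r^2/2$. Then $\mathbb E|x-x'|^2=\delta r^2$, so $|x-x'|\le r$ with probability at least $1-\delta$. Since $\int\sqrt{p_xp_{x'}}\ge1-\mathrm{TV}(p_x,p_{x'})$, Step 1 gives
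$$\sum_nt^n\|\phi_n\|^2\ge1-\eta-\delta.$$
Choose $n_0=O_\delta(r^{-2})$ with $t^{n_0}\le\delta$. Then $\|\phi_{>n_0}\|^2\le\eta+2\delta$.

Let $\nu=\mathbb E_xp_x$ and $\mathcal B=\{(x,y):p_x(y)>e^A\nu(y)\}$. For each $y$, the corresponding set of $x$ has measure at most $e^{-A}$. Cauchy–Schwarz and hypercontractivity give
$$\|1_{\mathcal B}\,\phi_{\le n_0}\|^2\le e^{-A/2}3^{n_0}\le\delta^2$$
for some $A\ge1$ with $A=O_\delta(r^{-2})$. For $\delta$ small enough, the mass of $\mathcal B$ is therefore
$$\|1_{\mathcal B}\,\phi\|^2\le(\sqrt{\eta+2\delta}+\delta)^2\le(\beta+\eta)/2.$$

**Step 3: truncation.** Obtain $p'_x$ by setting $p_x(y)$ to zero on $\mathcal B$. For each task, define $F'$ by (2) with $p'$ in place of $p$. Since $gx$ is uniform, $|F-F'|\le(\beta+\eta)/2$ at every point. Thus $b\,\mathcal RF'\ge(\beta-\eta)/2$ on $X_b$.

On every slice we have $p'_v\le e^A\nu$, so
$$W(1)=\int\frac{\mathbb E_v(p'_v)^2}{\mathbb E_vp'_v}\le e^A.$$
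By (G1), $F'$ has weight $2A=O(r^{-2})$. Claim 2 with $\beta'=(\beta-\eta)/2$ now gives $r=O(\sigma)$. ∎
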